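# Damped nonstationary value iteration in finite risk-sensitive models: error bounds without communication assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Markov decision chains and zero-sum Markov games with $d$ states, compact action sets, and continuous data, under the average cost criterion with an arbitrary risk sensitivity $\lambda\in\mathbb R$. Value iteration is run with approximate data and damped by a weight $\alpha\in(0,1)$, and each step commits an error of at most $\delta$. No communication condition is imposed, and the optimality equation need not have a solution. If the optimal average cost exists and is the same at all states, then the long-run root mean square error of the differential costs is at most $16d\delta/\alpha$, and the order $d/\alpha$ is sharp. The upper limit of the error is at most $K\delta$, where $K$ depends only on $d$ and $\alpha$. The greedy policies obey the same bounds up to an additional $\delta$. For $\lambda\neq0$, the bound $K\delta$ on the differential costs extends to state-dependent optimal costs whose distinct values differ by more than $2\delta$. In particular, vanishing errors then give convergence whatever the chain structure.

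*Keywords:* Approximate value iteration; Schweitzer's transformation; inexact Krasnosel'skii–Mann iteration; least supersolution; multichain model

2020 Mathematics Subject Classification: Primary 90C40; 93E20. Secondary 47H09; 91A15

## 1. Introduction

The subject of this paper is the computation of the optimal risk-sensitive average cost in Markov decision processes (MDPs) and zero-sum Markov games with finitely many states, when the cost function and the transition law are known only approximately. The usual tool is the nonstationary value iteration scheme of Federgruen and Schweitzer (1981), which uses the current approximation at each step. Cavazos-Cadena and Montes-de-Oca (2005) proved its convergence for a risk-averse controller, assuming that every stationary policy is irreducible. Their argument absorbs the errors with a Birkhoff contraction coefficient. That coefficient depends on the model and can be arbitrarily close to 1, and without irreducibility there may be no contraction at all. This raises the question of how much the scheme really amplifies its errors.

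We show that, once the scheme is damped, the amplification is bounded in terms of the number $d$ of states and the damping weight $\alpha$ alone. Suppose that the optimal average cost is constant and that each step has an error of at most $\delta$. Theorem 3.1 bounds the long-run root mean square error of the differential costs by $16d\delta/\alpha$, and Example 3.1 shows that this order is sharp. The theorem also bounds the upper limit of the error by $K(d,\alpha)\delta$, with an explicit but much larger constant. Neither bound involves the costs, the transition probabilities, the action sets, or the risk sensitivity $\lambda$, and the risk-neutral case is included. For $\lambda\ne0$, Theorem 3.2 extends the second bound to state-dependent optimal costs, provided that their distinct values differ by more than $2\delta$.

Two arguments replace the contraction. (a) The distance from the current iterate to the supersolutions at a level $\mu$ decreases, while it is positive, at a rate proportional to the distance from $\mu$ to the $d$ components of the Bellman residual. Since $d$ numbers cannot be close to every $\mu$, integration over $\mu$ gives a strict decrease. (b) A large residual can only be built up over many well-separated time scales, and a pigeonhole argument limits their number.

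The closest earlier results are of three kinds. First, for risk-sensitive value iteration with exact data, see Biswas and Borkar (2023) and Anugu *et al.* (2026), where irreducibility is assumed in the finite case, and Lins (2022), where a solution to the optimality equation is assumed. Second, the damped scheme is a Krasnosel'skii–Mann iteration (Ishikawa (1976)), which was applied to nonlinear eigenproblems by Gaubert and Stott (2020). Dimension-free rates for exact data are given by Cominetti *et al.* (2014) and, for risk-neutral MDPs, by Lee and Ryu (2025). Bravo *et al.* (2019) allow errors, but their estimate involves a bound on the orbit, whereas here the iterates may be unbounded even modulo constants. Third, reducible models with exact data are treated by Sladký (2008) and Bondarenko (2009) for finite action sets, by Alanís-Durán and Cavazos-Cadena (2012) for risk-averse MDPs with compact action sets, and by Akian *et al.* (2019) for finite turn-based games. The last two papers establish the existence of optimal stationary policies in their settings. We know of no earlier bound on the amplification of persistent errors that is uniform over all models with a given number of states and a constant optimal cost.

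Section 2 introduces the model, and Section 3 contains the algorithm and the main results. The basic estimates are derived in Section 4, and the two theorems are proved in Sections 5 and 6.

For a bounded function $V$, $\|V\|$ is the supremum norm and $\operatorname{sp}(V):=\sup V-\inf V$. Inequalities between functions, and maxima and minima of several functions, are understood pointwise. Real numbers are identified with constant functions.

## 2. Decision model

Consider a model $M=\langle S,A,B,C,P\rangle$, where $S$ has $d$ elements and $A$ and $B$ are compact metric spaces. When the state is $X_t=x$, the controller selects $A_t=a\in A(x)\subset A$ and an opponent simultaneously selects $B_t=b\in B(x)\subset B$. The controller pays $C(x,a,b)$, and the system moves to $y$ with probability $p_{x,y}(a,b)$. If $B$ is a singleton, $M$ is an MDP.

**Assumption 2.1.** *For all $x,y\in S$, the sets $A(x)$ and $B(x)$ are nonempty and compact, and $C(x,\cdot,\cdot)$ and $p_{x,y}(\cdot,\cdot)$ are continuous.*

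**Definition 2.1.** (*Policies.*) Let $\mathbb A(x)$ and $\mathbb B(x)$ be the sets of probability measures on $A(x)$ and $B(x)$, which are compact in the weak topology. A policy $\pi$ of the controller measurably assigns an element of $\mathbb A(x)$ to each history ending at $x$. Stationary policies are identified with elements of $\prod_x\mathbb A(x)$. Policies $\sigma$ of the opponent are defined similarly, and $\mathrm E_x^{\pi,\sigma}$ is the expectation when $X_0=x$.

**Definition 2.2.** (*Performance index.*) For $\lambda\neq0$, set
$$J_n(\pi,\sigma,x):=\frac1\lambda\log \mathrm E_x^{\pi,\sigma}\Big[\exp\Big(\lambda\sum_{t=0}^{n-1}C(X_t,A_t,B_t)\Big)\Big].$$
For $\lambda=0$, let $J_n$ be the expected total cost. The average costs guaranteed by $\pi$ and by $\sigma$ are
$$\overline J(\pi,x):=\limsup_{n\to\infty}\frac1n\sup_\sigma J_n(\pi,\sigma,x),\qquad \underline J(\sigma,x):=\liminf_{n\to\infty}\frac1n\inf_\pi J_n(\pi,\sigma,x).$$
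Clearly $\underline J(\sigma,x)\le\overline J(\pi,x)$. The model has the *value*, or optimal average cost, $J^*$ if $\inf_\pi\overline J(\pi,\cdot)=\sup_\sigma\underline J(\sigma,\cdot)=J^*(\cdot)$. A policy that guarantees $J^*$ at every state is optimal.

For $\xi\in\mathbb A(x)$, $\zeta\in\mathbb B(x)$, and $V\in\mathbb R^S$, put
$$m_{x,y}(\xi,\zeta):=\iint \mathrm e^{\lambda C(x,a,b)}p_{x,y}(a,b)\,\xi(\mathrm da)\,\zeta(\mathrm db),$$
$$Q(x,\xi,\zeta,V):=\frac1\lambda\log\sum_{y\in S}m_{x,y}(\xi,\zeta)\mathrm e^{\lambda V(y)}.$$
For $\lambda=0$, put $Q:=\iint [C+\sum_yp_{x,y}V(y)]\,\mathrm d\xi\,\mathrm d\zeta$ instead. The dynamic programming operator is
$$TV(x):=\inf_{\xi\in\mathbb A(x)}\sup_{\zeta\in\mathbb B(x)}Q(x,\xi,\zeta,V).\tag{2.1}$$
Since $Q(x,\cdot,\cdot,V)$ is a monotone transform of a continuous biaffine function, it has a saddle point. The operator $T$ is *topical*, that is, it is order preserving and $T(V+c)=TV+c$ for $c\in\mathbb R$. The optimality equation is $Th=h+g$.

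When $\lambda>0$, the same formulas define $Q$ and $T$ for $V\in[-\infty,\infty]^S$, with the convention $0\cdot\infty=0$.

**Lemma 2.1.** (i) *The value of the $n$-stage game is $T^n0$. Hence $T^n0/n\to J^*$ if $M$ has the value $J^*$.*

(ii) *Let $\mu\in\mathbb R$ and $h,w\in\mathbb R^S$, and let $\psi$ and $\chi$ be stationary policies of the controller and the opponent. If $Q(x,\psi(x),\zeta,h)\le h(x)+\mu$ for all $x$ and $\zeta$, then $\overline J(\psi,\cdot)\le\mu$. If $Q(x,\xi,\chi(x),w)\ge w(x)+\mu$ for all $x$ and $\xi$, then $\underline J(\chi,\cdot)\ge\mu$.*

(iii) *If $\lambda>0$, then in (ii) $h$ may take the value $+\infty$ and $w$ the value $-\infty$. The conclusions hold at the states where $h$, respectively $w$, is finite.*

These facts are standard. Part (i) is backward induction. For the other parts, successive conditioning gives $J_n(\psi,\sigma,x)\le n\mu+h(x)-\min h$ and $J_n(\pi,\chi,x)\ge n\mu+w(x)-\max w$.

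### 2.1. The problem

The pair $(C,P)$ is unavailable. At step $n\ge1$ it is replaced by a pair $(C_n,P_n)$ satisfying Assumption 2.1, which determines $Q_n$ and $T_n$ as above. These approximations need not converge. The problem is to bound the resulting errors in the optimal cost and in the policies, without any information on the communication structure of $M$.

## 3. Damped scheme and main results

Assumption 2.1 is in force from now on. Fix $\alpha\in(0,1)$ and write
$$\beta:=1-\alpha,\qquad D:=d/\alpha,\qquad \Lambda:=3200D,\qquad N:=3^d,\qquad K:=\Lambda^{N+1}.$$

**Definition 3.1.** Let $V_0\in\mathbb R^S$ be arbitrary, and let $n\ge1$.

(i) The $n$th *differential cost* and the $n$th iterate are
$$g_n:=T_nV_{n-1}-V_{n-1},\qquad V_n:=\alpha V_{n-1}+\beta T_nV_{n-1}=V_{n-1}+\beta g_n.$$

(ii) The *greedy policies* $\psi_n$ and $\chi_n$ are stationary policies such that $(\psi_n(x),\chi_n(x))$ is a saddle point of $Q_n(x,\cdot,\cdot,V_{n-1})$ for each $x$.

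(iii) The *one-step error* is
$$\varepsilon_n:=\max_{x,\xi,\zeta}|Q_n(x,\xi,\zeta,V_{n-1})-Q(x,\xi,\zeta,V_{n-1})|.$$

It follows that $\|g_n-(TV_{n-1}-V_{n-1})\|\le\varepsilon_n$ and that, for all $x$, $\xi$, and $\zeta$,
$$Q(x,\psi_n(x),\zeta,V_{n-1})-\varepsilon_n\le V_{n-1}(x)+g_n(x)\le Q(x,\xi,\chi_n(x),V_{n-1})+\varepsilon_n.\tag{3.1}$$

**Remark 3.1.** (i) For $\lambda=0$, the damping is the transformation of Schweitzer (1971). For $\lambda\neq0$, Cavazos-Cadena and Montes-de-Oca (2005) average the exponentials $\mathrm e^{\lambda V}$, so that the effective weight of the previous iterate depends on the costs. Here the functions $V$ themselves are averaged.

(ii) If $\lambda\ne0$ and $\mathrm e^{-\eta_n}p_{x,y}\le p^n_{x,y}\le \mathrm e^{\eta_n}p_{x,y}$ for all $x$ and $y$, then
$$\varepsilon_n\le\|C_n-C\|+\eta_n/|\lambda|,$$
however large the iterates are. Thus, for $\lambda\neq0$ and finite action sets, $\varepsilon_n\to0$ whenever the data converge and give probability 0 to impossible transitions, as empirical frequencies do.

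(iii) For every $\lambda$, uniform convergence of the data implies $\varepsilon_n\to0$ if $\{\operatorname{sp}(V_n)\}$ is bounded; see also Remark 5.2.

**Theorem 3.1.** *Let $\lambda\in\mathbb R$. Suppose that $M$ has a constant value $g$ and that $\varepsilon_n\le\delta$ for every $n$. Set*
$$\omega_n:=\delta+\inf_{W\in\mathbb R^S}\Big[\|TW-W-g\|+\frac{\operatorname{sp}(W-V_0)}{\beta n}\Big].$$

(i) *We have $\omega_n\to\delta$ and, for every $n\ge1$,*
$$\min_{1\le k\le n}\|g_k-g\|\le\frac{201d}{\alpha}\,\omega_n,\qquad \|g_n-g\|\le K\omega_n.$$

(ii) *The long-run root mean square error satisfies*
$$\limsup_{n\to\infty}\Big(\frac1n\sum_{k=1}^n\|g_k-g\|^2\Big)^{1/2}\le\frac{16d}{\alpha}\,\delta.$$

(iii) *For all $x$ and $n$, the losses $\overline J(\psi_n,x)-g$ and $g-\underline J(\chi_n,x)$ lie between $0$ and $\|g_n-g\|+\varepsilon_n$.*

Any iterate can be regarded as a new seed. Therefore, for a model with constant value, part (i) gives
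$$\limsup_{n\to\infty}\|g_n-g\|\le K\limsup_{n\to\infty}\varepsilon_n.\tag{3.2}$$
The model affects only the transient term $\omega_n-\delta$. If the optimality equation has a solution $h$, this term is at most $\operatorname{sp}(h-V_0)/(\beta n)$.

**Theorem 3.2.** *Let $\lambda\neq0$. Then $M$ has a value $J^*$, and the following assertions hold.*

(i) *Suppose that $\delta:=\limsup_n\varepsilon_n$ is finite and that any two distinct values of $J^*$ differ by more than $2\delta$. Then $\limsup_n\|g_n-J^*\|\le K\delta$. In particular, $\varepsilon_n\to0$ implies $g_n\to J^*$.*

(ii) *Suppose that $\varepsilon_n\to0$. If $\lambda>0$, then every limit point of $\{\psi_n\}$ is optimal and $\underline J(\chi_n,\cdot)\to J^*$. If $\lambda<0$, then $\overline J(\psi_n,\cdot)\to J^*$ and every limit point of $\{\chi_n\}$ is optimal.*

The condition $\lambda\ne0$ is needed, since a risk-neutral game satisfying Assumption 2.1 can fail to have a value (Vigeral (2013)). Damping is needed in both theorems. Indeed, take $\alpha=0$ and a cost-free deterministic cycle on $\{0,1\}$. The costs $C_n(x)=(-1)^{n+x}\delta$ produce $V_n(x)=(-1)^{n+x}n\delta$, so that $\{g_n\}$ is unbounded.

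The next example shows that the order $d/\alpha$ in Theorem 3.1 is sharp, both for the differential costs and for the policies.

**Example 3.1.** Let $d\ge\max\{3,1/\alpha\}$ and $\delta>0$. Put $\kappa:=d\delta/(12\alpha)$ and $c:=\kappa(1-5/d^2)$. On $S=\mathbb Z/d\mathbb Z$, the controller either moves from $x$ to $x+1$ at no cost or stays at $x$ at cost $c$. For every $\lambda$ we have $TV(x)=\min\{V(x+1),V(x)+c\}$, and the value is 0.

Let $z:=\mathrm e^{2\pi\mathrm i/d}$ and write $\alpha+\beta z=\varrho\mathrm e^{\mathrm i\theta}$, so that $1-\varrho\le1-\varrho^2=\alpha\beta|1-z|^2$. Define
$$V_n(x):=\frac{\kappa}{|1-z|}\operatorname{Re}(\mathrm e^{\mathrm in\theta}z^x),\qquad e_n:=\frac{V_n-\alpha V_{n-1}}{\beta}-TV_{n-1}.$$
Then $\{V_n\}$ is the sequence generated by the data $C_n(x,a):=C(x,a)+e_n(x)$ and $P_n:=P$. For every $n$,
$$c<\kappa\cos(\pi/d)\le\max_x[V_n(x+1)-V_n(x)]\le\kappa.\tag{3.3}$$
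Hence $0\le V_n(x+1)-TV_n(x)\le\kappa-c$, and
$$\varepsilon_n=\|e_n\|\le\frac{\kappa(1-\varrho)}{\beta|1-z|}+\kappa-c\le\frac{2\pi\alpha\kappa}{d}+\frac{5\kappa}{d^2}\le\delta.$$
By (3.3), every $\psi_n$ stays forever at some state, where its average cost is $c\ge d\delta/(27\alpha)$. By (3.1), $\|g_n\|\ge c-\delta$ for every $n$.

## 4. Technical preliminaries

In this section, and in the lemmas of the next one, $T$ is an arbitrary topical map on $\mathbb R^S$. Put
$$\Phi(V):=TV-V,\qquad FV:=\alpha V+\beta TV=V+\beta\Phi(V).$$
A finite or infinite sequence $\{V_n\}$ is a *$\delta$-orbit* if $\|V_{n+1}-FV_n\|\le\beta\delta$ for all $n$. For such a sequence we write $r_n:=\|\Phi(V_n)\|$.

The maps $T$ and $F$ are topical, and hence nonexpansive in the supremum norm. Applying $F$ to the inequalities $V+\beta\min\Phi(V)\le FV\le V+\beta\max\Phi(V)$ gives
$$\min\Phi(V)\le\Phi(FV)\le\max\Phi(V).\tag{4.1}$$
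Consequently, along a $\delta$-orbit and for every $W\in\mathbb R^S$,
$$\max\Phi(V_{n+1})\le\max\Phi(V_n)+2\delta,\qquad r_{n+1}\le r_n+2\delta,\tag{4.2}$$
$$\|V_{n+k}-F^kV_n\|\le k\beta\delta,\tag{4.3}$$
$$\|V_{n+k}-W\|\le\|V_n-W\|+k\beta(\|\Phi(W)\|+\delta).\tag{4.4}$$
Replacing $T$ by $V\mapsto-T(-V)$ and $V_n$ by $-V_n$ preserves this setting and changes the sign of the residuals $\Phi(V_n)$. We refer to this as *symmetry*.

**Definition 4.1.** Let $\mathcal H_\mu:=\{W\in\mathbb R^S:\Phi(W)\le\mu\}$ be the set of supersolutions at level $\mu$. If this set is nonempty, define
$$\Psi_\mu(V):=\inf_{W\in\mathcal H_\mu}\operatorname{sp}(W-V).$$

The function $\Psi_\mu(V)$ is nonincreasing in $\mu$, vanishes for $\mu\ge\max\Phi(V)$, and satisfies
$$|\Psi_\mu(V)-\Psi_\mu(V')|\le2\|V-V'\|.\tag{4.5}$$
It can be computed from the least supersolution above $V$, a construction familiar from optimal stopping.

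**Lemma 4.1.** *Suppose that $\mathcal H_\mu\ne\emptyset$, and let $h$ be the pointwise infimum of $\{W\in\mathcal H_\mu:W\ge V\}$. Then $h\in\mathcal H_\mu$ and $\Psi_\mu(V)=\max(h-V)$. Moreover, $\Phi(h)(x)=\mu$ whenever $h(x)>V(x)$.*

*Proof.* The set $\mathcal H_\mu$ is invariant under the addition of constants, so $h$ is finite. If $W\in\mathcal H_\mu$ and $W\ge V$, then $Th\le TW\le W+\mu$. Taking the infimum gives $h\in\mathcal H_\mu$, and thus $\Psi_\mu(V)\le\operatorname{sp}(h-V)\le\max(h-V)$. Conversely, every $W\in\mathcal H_\mu$ satisfies $h\le W+\max(V-W)$, so that $\max(h-V)\le\operatorname{sp}(W-V)$.

Finally, suppose that $h(x)>V(x)$ and $\Phi(h)(x)<\mu$. A small decrease of $h(x)$ does not increase $Th$, and therefore produces a smaller element of $\mathcal H_\mu$ above $V$. This contradicts the definition of $h$. ∎

The next lemma takes the place of a contraction coefficient.

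**Lemma 4.2.** *Suppose that $\mathcal H_\mu\neq\emptyset$, and let $V\in\mathbb R^S$.*

(i) *We have $\Psi_\mu(FV)\le\Psi_\mu(V)$. If $\mu\le\max\Phi(V)$, then*
$$\Psi_\mu(FV)\le\Psi_\mu(V)-\alpha\beta\min_{x\in S}|\Phi(V)(x)-\mu|.$$

(ii) *If $\ell\ge0$ and $\mu+\ell\le\max\Phi(V)$, then*
$$\int_\mu^{\mu+\ell}[\Psi_\nu(V)-\Psi_\nu(FV)]\,\mathrm d\nu\ge\frac{\beta\ell^2}{4D}.$$

*Proof.* (i) If $\mu>\max\Phi(V)$, then $\Psi_\mu(FV)=\Psi_\mu(V)=0$ by (4.1). Assume that $\mu\le\max\Phi(V)$, and let $h$ be as in Lemma 4.1. Set
$$E:=h-V,\qquad E':=Th-TV,\qquad \Psi:=\Psi_\mu(V),\qquad \Delta:=\min_x|\Phi(V)(x)-\mu|.$$
Since $V\le h\le V+\Psi$, both $E$ and $E'$ take values in $[0,\Psi]$. Also,
$$E'-E=\Phi(h)-\Phi(V).\tag{4.6}$$
At a maximizer $y$ of $\Phi(V)$, this gives $\Psi\ge E(y)\ge\Phi(V)(y)-\mu\ge\Delta$.

We claim that $\min\{E(x),E'(x)\}\le\Psi-\Delta$ for every $x$. If $E(x)=0$, the claim follows from $\Psi\ge\Delta$. If $E(x)>0$, then $\Phi(h)(x)=\mu$, and (4.6) shows that $E(x)$ and $E'(x)$ differ by at least $\Delta$. As both are at most $\Psi$, the claim holds again. Therefore
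$$0\le Fh-FV=\alpha E+\beta E'\le\Psi-\min\{\alpha,\beta\}\Delta\le\Psi-\alpha\beta\Delta.$$
By (4.1), $Fh\in\mathcal H_\mu$, and the assertion follows.

(ii) The numbers $\nu$ within distance $t$ of some component of $\Phi(V)$ form a set of measure at most $2dt$. Thus
$$\int_\mu^{\mu+\ell}\min_x|\Phi(V)(x)-\nu|\,\mathrm d\nu\ge\int_0^{\ell/(2d)}(\ell-2dt)\,\mathrm dt=\frac{\ell^2}{4d}.$$
Now apply (i) and recall that $D=d/\alpha$. ∎

It follows that an orbit with a persistently large residual must travel a distance proportional to the elapsed time.

**Lemma 4.3.** *Let $\{V_n\}$ be a $\delta$-orbit, let $a<b$ be integers, and let $\mu>0$ satisfy $\mu\ge64D\delta$. If $r_n\ge\mu$ for $a\le n<b$, then*
$$\max_{a\le n\le b}\|V_n-V_b\|\ge\frac{\mu\beta(b-a)}{96D}.$$

*Proof.* Denote the left-hand side by $\rho$, and put $\tau:=\beta(b-a)$. We may assume that $\rho/\tau\le\mu/4$, since otherwise the inequality is clear. By symmetry, we may also assume that $\max\Phi(V_n)\ge\mu$ for at least half of the integers $n\in[a,b)$.

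We use a standard construction of supersolutions (see Gaubert and Gunawardena (2004)). Let
$$W:=\min_{0\le k<b-a}\,[V_{a+k}-k\beta\rho/\tau].$$
By monotonicity,
$$FW\le\min_{1\le k\le b-a}[V_{a+k}-k\beta\rho/\tau]+\beta(\rho/\tau+\delta).$$
The term with $k=b-a$ equals $V_b-\rho$, which is at most $V_a$. Hence $FW\le W+\beta\mu/2$, that is, $W\in\mathcal H_{\mu/2}$. Moreover, $V_a-3\rho\le W\le V_a$. Thus the nonnegative numbers
$$I_n:=\frac2\mu\int_{\mu/2}^{\mu}\Psi_\nu(V_n)\,\mathrm d\nu$$
are well defined, and $I_a\le3\rho$.

By (4.5) and Lemma 4.2, $I_{n+1}\le I_n+2\beta\delta$ for every $n$. When $\max\Phi(V_n)\ge\mu$, the right-hand side can be reduced by $\beta\mu/(8D)$. Summing these inequalities gives
$$0\le I_b\le3\rho+2\delta\tau-\frac{\mu\tau}{16D}\le3\rho-\frac{\mu\tau}{32D}.\qquad∎$$

## 5. Proof of Theorem 3.1

The proof rests on three lemmas. The first is the main step: once the residual is small, it remains small forever.

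**Lemma 5.1.** *If $\{V_n\}$ is a $\delta$-orbit with $r_0\le\delta$, then $r_n\le\Lambda^N\delta$ for every $n$.*

*Proof.* The case $\delta=0$ follows from (4.2). Let $\delta>0$, put $\mu_j:=\Lambda^j\delta$ for $0\le j\le N$, and suppose that $r_b>\mu_N$ for some $b$.

For $1\le j\le N$, let $a_j$ be the last integer $n\le b$ with $r_n\le\mu_j$. Then $a_1\le\dots\le a_N<b$. Define
$$\tau_j:=\beta(b-a_j),\qquad \rho_j:=\max_{a_j\le n\le b}\|V_b-V_n\|,$$
and let $s_j\in[a_j,b]$ attain this maximum. By (4.2), $r_n\ge\mu_j-2\delta\ge\mu_j/2$ for $a_j\le n\le b$. Lemma 4.3 then gives $\mu_j\tau_j\le192D\rho_j\le\Lambda\rho_j/16$. In particular, $\rho_j>0$ and
$$\mu_i\tau_j\le\rho_j/16,\qquad 0\le i<j\le N.\tag{5.1}$$

Consider the unit vectors $u_j:=(V_b-V_{s_j})/\rho_j$. Label $u_j$ by recording, for each component, whether it is at least $\frac12$, at most $-\frac12$, or strictly between these numbers. A unit vector has at most $3^d-1$ possible labels. Since $N=3^d$, there are indices $1\le i<j\le N$ such that $u_i$ and $u_j$ have the same label.

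We compare the sequence with the exact orbit $Y_n:=F^{n-a_i}V_{a_i}$, $a_i\le n\le b$. By (4.1), (4.3), and (5.1),
$$\|\Phi(Y_n)\|\le\mu_i,\qquad \|V_n-Y_n\|\le\delta\tau_i\le\rho_i/16.\tag{5.2}$$
It follows that
$$\rho_j\le\|Y_b-Y_{s_j}\|+\frac{\rho_i}8\le\mu_i\tau_j+\frac{\rho_i}8\le\frac{\rho_j}{16}+\frac{\rho_i}8,$$
and hence $\rho_j\le3\rho_i/16$.

Now put $W:=Y_{s_i}$ and $Z:=V_{s_j}-W$. Then
$$Z=\rho_iu_i-\rho_ju_j+(V_{s_i}-Y_{s_i}),$$
so that $\|Z-\rho_iu_i\|\le\rho_i/4$. Choose $x\in S$ and $\varsigma\in\{-1,1\}$ with $\varsigma Z(x)=\|Z\|$. As $\|Z\|\ge3\rho_i/4$, we obtain $\varsigma u_i(x)\ge\frac12$. The labels agree, so $\varsigma u_j(x)\ge\frac12$ as well. Therefore
$$\|V_b-W\|\ge\varsigma[Z(x)+\rho_ju_j(x)]\ge\|Z\|+\rho_j/2.$$
On the other hand, (4.4), (5.1), and (5.2) give
$$\|V_b-W\|\le\|Z\|+(\mu_i+\delta)\tau_j\le\|Z\|+\rho_j/8.$$
These inequalities are incompatible, because $\rho_j>0$. ∎

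**Lemma 5.2.** *Let $\{V_k\}$ be an infinite $\delta$-orbit, let $W\in\mathbb R^S$ and $n\ge1$, and put*
$$\omega:=\delta+\|\Phi(W)\|+\frac{\operatorname{sp}(W-V_0)}{\beta n}.$$
*Then $\min_{k<n}r_k\le200D\omega$ and $r_{n-1}\le200D\Lambda^N\omega$.*

*Proof.* If $\omega=0$, all the residuals vanish. Let $\omega>0$. After adding a constant to $W$, we have $\|V_0-W\|\le\operatorname{sp}(W-V_0)$. By (4.4), $\|V_k-W\|\le\beta n\omega$ for $k\le n$, so that $\max_{k\le n}\|V_k-V_n\|\le2\beta n\omega$.

If $r_k\ge200D\omega$ for all $k<n$, then Lemma 4.3 would make this maximum at least $(200/96)\beta n\omega$. Hence $r_k<200D\omega$ for some $k<n$. Apply Lemma 5.1 to the sequence starting at $V_k$, which is also a $(200D\omega)$-orbit. ∎

**Lemma 5.3.** *Suppose that $T^n0/n\to0$. Then every infinite $\delta$-orbit satisfies*
$$\limsup_{n\to\infty}\Big(\frac1n\sum_{k<n}r_k^2\Big)^{1/2}\le15D\delta.$$

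*Proof.* Fix $\eta>0$ and choose $l\ge1$ with $T^l0\le l\eta$. As in the proof of Lemma 4.3, the function $\min_{0\le k<l}(T^k0-k\eta)$ belongs to $\mathcal H_\eta$. We can therefore define the finite numbers
$$b_n:=\max\{0,\max\Phi(V_n)-\eta\},\qquad L_n:=\int_\eta^\infty\Psi_\nu(V_n)\,\mathrm d\nu.$$
By (4.2), $\Psi_\nu(V_{n+1})=0$ for $\nu\ge\eta+b_n+2\delta$. Hence (4.5) and Lemma 4.2 give
$$L_{n+1}\le\int_\eta^\infty\Psi_\nu(FV_n)\,\mathrm d\nu+2\beta\delta(b_n+2\delta)\le L_n-\frac{\beta b_n^2}{4D}+2\beta\delta(b_n+2\delta).$$
Let $q_n:=(n^{-1}\sum_{k<n}b_k^2)^{1/2}$. Summation and the Cauchy–Schwarz inequality yield
$$q_n^2\le8D\delta q_n+16D\delta^2+\frac{4DL_0}{\beta n}.$$
Since $D\ge1$, it follows that $\limsup_nq_n\le10D\delta$.

By symmetry, the same bound holds for $b_n':=\max\{0,-\min\Phi(V_n)-\eta\}$. As $r_n\le\eta+(b_n^2+b_n'^2)^{1/2}$, the upper limit in the statement is at most $\eta+10\sqrt2D\delta$. Now let $\eta\downarrow0$. ∎

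*Proof of Theorem 3.1.* Replace $T$ by $T-g$ and $V_n$ by $V_n-n\beta g$. By Lemma 2.1(i), the new operator satisfies $T^n0/n\to0$. The new sequence is a $\delta$-orbit, and
$$\|g_n-g\|\le r_{n-1}+\delta.$$
The two inequalities in (i) now follow from Lemma 5.2, on taking the infimum over $W$. Part (ii) follows from Lemma 5.3. Applied to an exact orbit of $F$, that lemma also gives $\inf_W\|\Phi(W)\|=0$, whence $\omega_n\to\delta$. Finally, (iii) follows from (3.1) and Lemma 2.1(ii), applied to the original model with $h=w=V_{n-1}$. ∎

**Remark 5.1.** Parts (i) and (ii) of Theorem 3.1, and inequality (3.2), have been proved for every topical map $T$ with $T^n0/n\to g\in\mathbb R$, and for all sequences satisfying $V_n=V_{n-1}+\beta g_n$ and $\|g_n-(TV_{n-1}-V_{n-1})\|\le\varepsilon_n$.

**Remark 5.2.** The hypotheses of Cavazos-Cadena and Montes-de-Oca (2005) imply that $\varepsilon_n\to0$. There, $M$ is an MDP with $\lambda>0$, every deterministic stationary policy is irreducible, and the data converge uniformly. By Lemma 2.1 of that paper, the optimality equation has a solution $(g,h)$.

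Let $\mathcal V:=\{V:\|TV-V-g\|\le1\}$. If $V\in\mathcal V$ and the deterministic policy $f$ attains the minimum in $TV$, then
$$p_{x,y}(f(x))\,\mathrm e^{\lambda[V(y)-V(x)]}\le\mathrm e^{\lambda(g+1+\|C\|)}.$$
By compactness, any two states are joined under $f$ by a path of length less than $d$ whose probability is bounded away from 0, uniformly in $f$. Thus $\mathcal V$ is bounded in span, and after some step $n_0$ the one-step errors at points of $\mathcal V$ are at most $\Lambda^{-N}$. By Lemma 5.1 and induction, the scheme restarted from $h$ at step $n_0$ never leaves $\mathcal V$. By nonexpansiveness, $\{V_n\}$ stays within a bounded distance of the restarted sequence, and Remark 3.1(iii) applies.

**Remark 5.3.** The lemmas also apply to discounted problems. Let $T_\vartheta$ be the Bellman operator of a risk-neutral MDP with discount factor $\vartheta\in(0,1)$. The map $(V,z)\mapsto(T_\vartheta V+(1-\vartheta)z,\,z)$ is topical in dimension $d+1$ and has a fixed point. A policy attaining the minimum in $T_\vartheta V$ loses at most $2\|T_\vartheta V-V\|/(1-\vartheta)$. By Lemma 5.3, along a damped iteration with errors at most $\delta$, the long-run root mean square loss of these policies is at most
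$$\frac{30(d+1)\,\delta}{\alpha(1-\vartheta)}.$$
The classical bound for the undamped iteration is $2\vartheta\delta/(1-\vartheta)^2$, and it is tight when the number of states is unrestricted; see Bertsekas and Tsitsiklis (1996) and Scherrer and Lesner (2012).

## 6. Proof of Theorem 3.2

Changing the signs of $\lambda$, of the costs, and of the iterates, and interchanging the players, reduces the case $\lambda<0$ to the case $\lambda>0$. We therefore assume that $\lambda>0$. The plan is to show that the states with a common optimal cost asymptotically form a separate system, to which Remark 5.1 applies.

**Lemma 6.1.** *The function $(\xi,V)\mapsto Q(x,\xi,\zeta,V)$ is lower semicontinuous on $\mathbb A(x)\times[-\infty,\infty]^S$, and $T$ is a continuous map of $[-\infty,\infty]^S$ into itself.*

*Proof.* With the convention $0\cdot\infty=0$, each product $m_{x,y}(\xi,\zeta)\mathrm e^{\lambda V(y)}$ is lower semicontinuous in $(\xi,V)$. This proves the first assertion. Lower semicontinuity is preserved by the supremum over $\zeta$ and by the infimum over the compact set $\mathbb A(x)$, so $T$ is lower semicontinuous.

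If $U^k\to U$ and $\eta>0$, then $\mathrm e^{\lambda U^k}\le\mathrm e^{\lambda U}+\eta$ for large $k$. Since $\sum_ym_{x,y}\le\mathrm e^{\lambda\|C\|}$, it follows that $\mathrm e^{\lambda TU^k}\le\mathrm e^{\lambda TU}+\eta\mathrm e^{\lambda\|C\|}$. Thus $T$ is also upper semicontinuous. ∎

**Lemma 6.2.** *There is a function $\gamma:S\to\mathbb R$ with the following properties, for each real $\mu\notin\gamma(S)$.*

(i) *Some $h\in(-\infty,\infty]^S$ satisfies $Th\le h+\mu$ and is finite exactly on $\{\gamma<\mu\}$.*

(ii) *Some $w\in[-\infty,\infty)^S$ satisfies $Tw\ge w+\mu$ and is finite exactly on $\{\gamma>\mu\}$.*

*Proof.* For $\mu\in\mathbb R$, let $h_\mu^0:=0$ and $h_\mu^{k+1}:=\max\{0,Th_\mu^k-\mu\}$. This sequence increases to a limit $h_\mu\in[0,\infty]^S$, and $Th_\mu\le h_\mu+\mu$ by Lemma 6.1. The limit is nonincreasing in $\mu$. It vanishes for $\mu\ge\|C\|$ and is identically infinite for $\mu<-\|C\|$. Hence
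$$\gamma(x):=\inf\{\mu:h_\mu(x)<\infty\}$$
is finite, and (i) holds with $h=h_\mu$.

For (ii), choose $\nu>\mu$ such that $[\mu,\nu]$ contains no value of $\gamma$. Then $Z:=\{\gamma>\mu\}$ coincides with $\{h_\nu=\infty\}$. Let $w^k$ equal $h_\nu^k$ on $Z$ and $-\infty$ elsewhere. We claim that $Tw^k\ge w^k+\mu$ for large $k$.

Otherwise there are an $x\in Z$ and a subsequence along which $Tw^k(x)<h_\nu^k(x)+\mu$ and $h_\nu^k-h_\nu^k(x)$ converges to some $v\in[-\infty,\infty]^S$. Outside $Z$ we have $v=-\infty$, so $w^k-h_\nu^k(x)$ also converges to $v$. By Lemma 6.1, $Tv(x)\le\mu$. But $h_\nu^{k+1}(x)>0$ for large $k$, so that
$$Th_\nu^k(x)=h_\nu^{k+1}(x)+\nu\ge h_\nu^k(x)+\nu.$$
This gives $Tv(x)\ge\nu$, a contradiction. ∎

*Proof of Theorem 3.2.* We first prove (i) with $\gamma$ in place of $J^*$, and identify the two functions at the end.

*Step 1: separation of the levels.* Let $h$ be as in Lemma 6.2(i), and choose $c\in\mathbb R$ with $V_0\le h+c$. Induction gives $V_n\le h+c+\beta\sum_{k\le n}(\mu+\varepsilon_k)$. Lemma 6.2(ii) gives the analogous lower bound. Letting $\mu$ approach $\gamma(x)$ from either side, we obtain
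$$\gamma(x)-\delta\le\liminf_{n\to\infty}\frac{V_n(x)}{\beta n}\le\limsup_{n\to\infty}\frac{V_n(x)}{\beta n}\le\gamma(x)+\delta.$$
If distinct values of $\gamma$ differ by more than $2\delta$, it follows that
$$V_n(y)-V_n(x)\to\infty\quad\text{whenever }\gamma(y)>\gamma(x).\tag{6.1}$$

*Step 2: the operator on one level.* Fix a value $g$ of $\gamma$, and let $L:=\{\gamma=g\}$. Given $U\in\mathbb R^L$, extend it to a function $\iota U$ on $S$ that equals $+\infty$ on $\{\gamma>g\}$ and $-\infty$ on $\{\gamma<g\}$. Define $GU:=(T\iota U)|_L$.

For small $\eta>0$, take $h$ and $w$ from Lemma 6.2 with $\mu=g+\eta$ and $\mu=g-\eta$, respectively. For each $U$ there is a constant $c$ with $w-c\le\iota U\le h+c$. Thus $GU$ is finite, and $G$ is a topical map on $\mathbb R^L$. Furthermore,
$$G(h|_L)\le h|_L+g+\eta,\qquad G(w|_L)\ge w|_L+g-\eta.$$
As $\eta$ is arbitrarily small, $G^n0/n\to g$.

Let $x\in L$ and $t_n:=TV_n(x)$. Comparing $V_n$ with translates of $h$ and $w$ gives a constant $c'$ such that
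$$\min_{\{\gamma\ge g\}}V_n-c'\le t_n\le\max_{\{\gamma\le g\}}V_n+c'.$$
By (6.1), $V_n-t_n$ tends to $+\infty$ on $\{\gamma>g\}$ and to $-\infty$ on $\{\gamma<g\}$. Hence, along any subsequence on which $V_n-t_n$ converges to some $v$, the functions $\iota(V_n|_L)-t_n$ also converge to $v$. Along that subsequence, Lemma 6.1 gives
$$G(V_n|_L)(x)-t_n\to Tv(x)=\lim T(V_n-t_n)(x)=0.$$
By compactness, $G(V_n|_L)-(TV_n)|_L\to0$ along the whole sequence.

The restrictions $V_n|_L$ therefore follow the damped scheme for $G$, with errors whose upper limit is at most $\delta$. Since $K$ increases with the dimension, Remark 5.1 yields
$$\limsup_{n\to\infty}\max_{x\in L}|g_n(x)-g|\le K\delta.$$

*Step 3: the policies.* Assume that $\varepsilon_n\to0$. Then (6.1) holds and $g_n\to\gamma$. Fix a value $g$ of $\gamma$.

Let $w_n$ equal $V_{n-1}$ on $\{\gamma\ge g\}$ and $-\infty$ elsewhere. If $\gamma(x)\ge g$, then (3.1) gives, for every $\xi$,
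$$\mathrm e^{\lambda[Q(x,\xi,\chi_n(x),w_n)-w_n(x)]}\ge\mathrm e^{\lambda[g_n(x)-\varepsilon_n]}-\mathrm e^{\lambda\|C\|}\sum_{y:\,\gamma(y)<g}\mathrm e^{\lambda[V_{n-1}(y)-V_{n-1}(x)]}.$$
The right-hand side tends to $\mathrm e^{\lambda\gamma(x)}\ge\mathrm e^{\lambda g}$. Since $g$ was an arbitrary value of $\gamma$, Lemma 2.1(iii) shows that
$$\liminf_{n\to\infty}\underline J(\chi_n,\cdot)\ge\gamma.\tag{6.2}$$

Next, let $\psi_n\to\psi$ along a subsequence. Refine the subsequence so that, for every $x$, $V_{n-1}-V_{n-1}(x)$ converges to some $v^x\in[-\infty,\infty]^S$. By (3.1) and lower semicontinuity,
$$Q(x,\psi(x),\zeta,v^x)\le\gamma(x)\quad\text{for every }\zeta.$$
Thus $m_{x,y}(\psi(x),\cdot)\equiv0$ whenever $v^x(y)=\infty$, and in particular whenever $\gamma(y)>\gamma(x)$. For all other $y$, the numbers $\mathrm e^{\lambda[V_{n-1}(y)-V_{n-1}(x)]}$ have finite limits. Given $\eta>0$, a sufficiently large $n$ in the subsequence therefore satisfies
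$$Q(x,\psi(x),\zeta,V_{n-1})\le V_{n-1}(x)+\gamma(x)+\eta\quad\text{for all }x\text{ and }\zeta.$$
When $\gamma(x)\le g$, the left-hand side is unchanged if $V_{n-1}$ is replaced by $+\infty$ on $\{\gamma>g\}$. Lemma 2.1(iii) then gives $\overline J(\psi,\cdot)\le g+\eta$ on $\{\gamma\le g\}$. Consequently,
$$\overline J(\psi,\cdot)\le\gamma.\tag{6.3}$$

Finally, apply (6.2) and (6.3) to the scheme with exact data, for which $\varepsilon_n=0$; a limit point $\psi$ exists by compactness. Since $\underline J\le\overline J$, the model has the value $J^*=\gamma$. Step 2 now gives (i), and (6.2) and (6.3) give (ii). ∎

By Example 3.1, the amplification factor must grow at least linearly with $d$, so Theorem 3.1 has no dimension-free version. The constant $K$ obtained for individual iterates is doubly exponential in $d$. We do not know whether it can be replaced by a polynomial in $d/\alpha$.
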